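# A SHORT PROOF OF GOFFIN'S CONVERGENCE RATES FOR THE ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

Goffin proved that the ellipsoid method converges geometrically on every finite convex function, provided the initial ellipsoid meets the optimal set. His bound improves with the volume of that intersection, and it gives finite convergence when the volume is positive. We prove the full bound, with its constants, without appealing to the Brunn–Minkowski inequality. A fixed point of an affine contraction and the determinant of a triangular matrix take its place.

We also give short derivations of Goffin's refined rates, which require a growth condition on the function and, in some cases, a sufficiently large iteration number. Two exponents in his report are corrected.

**Keywords:** Ellipsoid method, convex minimization, rate of convergence, fixed point, volume.

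## 1. Introduction

The ellipsoid method of Yudin and Nemirovskii [13] and Shor [12] minimizes a convex function $f$ on $R^n$ by repeatedly halving an ellipsoid and enclosing the retained half in a new one. Each step multiplies the volume by a constant $c_n<1$. A convergence theorem must turn this decrease of volume into a decrease of $f$.

Goffin [4] did so as follows. Suppose that the initial ellipsoid $E_0$ meets the optimal set in a nonempty set $K$. Let $f^*$ be the optimal value and $f_k$ the best value found at iterations $0,\dots,k$, and put

$$q_k=\left(\tfrac12c_n^k\right)^{1/n},\qquad \kappa=\left(V[K]/V[E_0]\right)^{1/n},$$

where $V$ denotes volume. His main result [4, Theorem 2.5] is that

$$f_k-f^*\le\Big(\max_{E_0}f-f^*\Big)\,\frac{q_k-\kappa}{1-\kappa}\qquad\text{while } q_k>\kappa,\tag{1.1}$$

and that $f_k=f^*$ afterwards. His proof inverts the volume function of the level sets. It rests on the continuity of these sets in the Hausdorff metric, the continuity of volume, and the Brunn–Minkowski inequality.

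The usual modern proof shrinks $E_0$ toward one minimizer and compares volumes; see Nemirovski and Yudin [10] and Bubeck [1, Sections 2.1–2.2]. Lee, Sidford and Wong [9, Theorem 42] give a version with widths. This argument is already very short, and no simplification of it is claimed here. However, it proves (1.1) only with $\kappa$ replaced by $0$. The shortest route to the full statement known to us shrinks $E_0$ toward all of $K$ and then invokes the Brunn–Minkowski inequality, which carries the whole difficulty.

We remove that difficulty by one observation. If $B$ is the unit ball, $T$ is a linear contraction and $y+TB\subset B$, then the map $u\mapsto y+Tu$ has a fixed point in $B$. Hence $y\in(I-T)B$, and the volume of the set of all such $y$ is bounded by a determinant. When $T$ is triangular, the same observation handles a half-ball and so preserves Goffin's factor $\frac12$.

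The ingredients have precedents. Combining a triangular map with the arithmetic–geometric mean inequality is Knothe's idea [6]. Bounds for Minkowski sums and differences of ellipsoids in terms of their matrices appear in Kurzhanski and Vályi [8] and, for sums, in Chirikjian and Shiffman [2]. The fixed point observation is a special case of a standard fact about invariant sets of linear systems [7]. We have not found these ideas combined to prove (1.1).

The saving over a proof of the Brunn–Minkowski inequality is concrete. Knothe must construct a nonlinear map and change variables. Hadwiger and Ohmann [5] need an induction over unions of boxes followed by an approximation (see [3] for a survey). Here one matrix suffices. The argument is specific to ellipsoids, so it does not cover Goffin's side remark on the method of centers of gravity.

Section 2 proves (1.1), together with Theorems 2.4 and 2.6 of [4]. Section 3 derives the refined rates, Theorems 3.5–3.7 of [4]. Section 4 contains two known volume computations, included to make the paper self-contained. Theorem numbers and corrections refer to the 1981 report version of [4].

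## 2. The general convergence bound

Throughout, $f:R^n\to R$ is convex, with infimum $f^*$ and possibly empty set of minimizers $S^*$. Let $B$ be the closed Euclidean unit ball, and let $B_+=\{z\in B:z_1\ge0\}$. An *ellipsoid* is an image of $B$ under an invertible affine map, and a *half-ellipsoid* is such an image of $B_+$.

**The algorithm:**

**Step 1.** Start from an ellipsoid $E_0$, with $k=0$.

**Step 2.** Take a subgradient $a^{(k)}$ of $f$ at the center $x^{(k)}$ of $E_k$. Stop if $a^{(k)}=0$.

**Step 3.** Put $H_k=\{x:(a^{(k)},x-x^{(k)})\le0\}$. Let $E_{k+1}$ be the ellipsoid of least volume containing $E_k\cap H_k$. Increase $k$ and return to Step 2.

Write $f_k=\min_{j\le k}f(x^{(j)})$, with $f_k=f^*$ once the algorithm has stopped. By Lemma 4.1, $V[E_{k+1}]\le c_nV[E_k]$, where $c_1=\frac12$ and

$$c_n=\frac n{n+1}\left(\frac{n^2}{n^2-1}\right)^{(n-1)/2}<1\qquad(n\ge2).$$

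Set $q_k=(\frac12c_n^k)^{1/n}<1$ and $v_k=q_k^nV[E_0]$.

If $f(x)\le f_k$, then $(a^{(j)},x-x^{(j)})\le f(x)-f(x^{(j)})\le0$ for all $j\le k$, so no cut removes $x$. Thus, unless the algorithm has stopped by iteration $k$,

$$\{x\in E_0:f(x)\le f_k\}\subset E_k\cap H_k,\qquad V[E_k\cap H_k]\le v_k.\tag{2.1}$$

**Lemma 2.1:**

*Let $Y$ be a nonempty compact set, $E$ an ellipsoid and $P$ a half-ellipsoid in $R^n$. If $Y+E\subset P$, then*

$$V^{1/n}[Y]+V^{1/n}[E]\le V^{1/n}[P].$$

**Proof:**

Translating the sets and applying a common linear map, we may assume that $P=B_+$ and that $E$ is centered at $0$. By Cholesky factorization, $E=TB$, where $T$ is lower triangular with positive diagonal entries $t_1,\dots,t_n$.

Fix $y\in Y$. The first coordinates of the points of $y+TB$ fill the interval $[y_1-t_1,\,y_1+t_1]\subset[0,1]$. So $y_1\ge t_1>0$ and $t_1\le\frac12$. For $u\in B$, both points $y\pm Tu$ lie in $B$, whence $\|Tu\|^2\le1-\|y\|^2$. Therefore $\|T\|<1$, and in particular every $t_i<1$.

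The contraction $u\mapsto y+Tu$ maps $B$ into itself, so it has a fixed point $z\in B$. Then $y=(I-T)z$ and $z_1=y_1/(1-t_1)$. It follows that

$$Y\subset(I-T)C,\qquad\text{where } C=\{z\in B:z_1\ge\tau\},\quad\tau=\frac{t_1}{1-t_1}\le1.$$

The slices of $B_+$ shrink as $z_1$ goes from $0$ to $1$, so $V[C]\le(1-\tau)V[B_+]$. Since $(1-\tau)(1-t_1)=1-2t_1$, taking determinants gives

$$\frac{V[Y]}{V[B_+]}\le(1-2t_1)(1-t_2)\cdots(1-t_n),\qquad\frac{V[E]}{V[B_+]}=(2t_1)\,t_2\cdots t_n.$$

The $n$th root of each product is at most the arithmetic mean of its $n$ factors, and the two means add up to $1$. Q.E.D.

**Theorem 2.2:**

*Let $\mu=\min_{E_0}f$, $\Delta=\max_{E_0}f-\mu$, $K=\{x\in E_0:f(x)=\mu\}$ and $\kappa=(V[K]/V[E_0])^{1/n}$. If $q_k\le\kappa$, then $f_k\le\mu$. If $q_k>\kappa$, then*

$$f_k\le\mu+\Delta\,\frac{q_k-\kappa}{1-\kappa}\le\mu+\Delta q_k.$$

**Proof:**

We may suppose that $f_k>\mu$, so the algorithm has not stopped. As $f_k\le f(x^{(0)})\le\mu+\Delta$, we can write $f_k=\mu+\lambda\Delta$ with $0<\lambda\le1$. By convexity, the set $(1-\lambda)K+\lambda E_0$ lies in $E_0$, and $f\le f_k$ on it. By (2.1), it lies in the half-ellipsoid $E_k\cap H_k$. Lemma 2.1 gives

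$$(1-\lambda)\kappa+\lambda\le q_k.$$

Since $q_k<1$, this forces $\kappa<1$ and $0<\lambda\le(q_k-\kappa)/(1-\kappa)\le q_k$. Q.E.D.

When $E_0$ meets $S^*$, we have $\mu=f^*$ and $K=E_0\cap S^*$, and Theorem 2.2 is (1.1). If also $V[K]>0$, then $f_k=f^*$ as soon as

$$k\ge\frac{\log\big(V[E_0]/(2V[K])\big)}{\log(1/c_n)}.$$

This is no later than the termination index of [4, Theorem 2.5], in which the factor $2$ is absent. Without the assumption that $E_0$ meets $S^*$, the bound $f_k\le\mu+\Delta q_k$ implies [4, Theorem 2.6].

The remaining results of [4] use only (2.1), in the following form.

**Lemma 2.3:**

*If $W\subset E_0$ is compact and $V[W]\ge v_k$, then $f_k\le\max_Wf$.*

**Proof:**

Suppose that $f<f_k$ on $W$. Then the algorithm has not stopped, $W\subset E_k\cap H_k$, and $x^{(k)}\notin W$. Being closed, $W$ misses a ball about $x^{(k)}$. Hence $V[W]<V[E_k\cap H_k]\le v_k$, a contradiction. Q.E.D.

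Suppose that $E_0$ meets $S^*$, and take $W=\{x\in E_0:f(x)\le f^*+\varepsilon\}$. Then $f_k\le f^*+\varepsilon$ whenever this level set has volume at least $v_k$, which is the bound of [4, Theorem 2.4]. The assertion there about a subsequence follows from $f_k\to f^*$, by selecting the iterates that set a new record.

## 3. The specific convergence bounds

In this section $K=E_0\cap S^*$ is assumed nonempty. Let $D$ and $r$ be the diameter and the inradius of $E_0$, and let $d(x)$ be the distance from $x$ to $S^*$. Write $V_s$ for $s$-dimensional volume and $\omega_s$ for the volume of the unit ball of $R^s$.

**Definition 3.1** (Goffin):

Let $\gamma$ be continuous and strictly increasing on $[0,\infty)$, with $\gamma(0)=0$. The function $f$ is *$\gamma$-Lipschitz* if $f(x)-f^*\le\gamma(d(x))$ for all $x$.

For such a function, Lemma 2.3 gives

$$V[E_0\cap(S^*+\delta B)]\ge v_k\quad\Longrightarrow\quad f_k\le f^*+\gamma(\delta).\tag{3.1}$$

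Each theorem below follows by exhibiting enough volume on the left.

**Theorem 3.2:**

*If $f$ is $\gamma$-Lipschitz, then $f_k\le f^*+\gamma(Dq_k)$ for all $k$.*

**Proof:**

For $x^*\in K$, the set $(1-q_k)x^*+q_kE_0$ lies in $E_0$, has volume $v_k$, and is within distance $Dq_k$ of $x^*$. Apply (3.1). Q.E.D.

This is the usual shrinking argument, and it yields [4, Theorem 3.5]. For $\gamma(d)=\Lambda d^\alpha$, the ratio of convergence is $c_n^{\alpha/n}$. The next theorem improves the ratio to $c_n^{\alpha/(n-s)}$.

**Theorem 3.3:**

*Let $f$ be $\gamma$-Lipschitz, let $s=\dim K$ satisfy $1\le s\le n-1$, and put $m=n-s$. Define*

$$A=\frac{\omega_mV_s[K]}{m+1},\qquad\tilde\delta=\frac m{m+1}\,\frac{r\,V_s[K]}{s\,\omega_s(D/2)^s}\qquad\text{if } s\ge2,$$

$$A=\frac{\omega_mV_1[K]}{2m+1},\qquad\tilde\delta=\frac r2\left(\frac{2m}{2m+1}\,\frac{V_1[K]}D\right)^2\qquad\text{if } s=1.$$

*If $v_k\le A\tilde\delta^{\,m}$, then $f_k\le f^*+\gamma\big((v_k/A)^{1/m}\big)$.*

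**Proof:**

Let $\delta=(v_k/A)^{1/m}\le\tilde\delta$. Since $K$ lies in a ball of radius $D/2$, we have $V_s[K]\le\omega_s(D/2)^s$, and so $\tilde\delta\le r$. The increasing function $L$ of Lemma 4.2 satisfies $\omega_m(V_s[K]-L(\tilde\delta))=A$. That lemma therefore gives

$$V[E_0\cap(K+\delta B)]\ge A\delta^m=v_k,$$

and (3.1) applies. Q.E.D.

This is [4, Theorem 3.6], with one correction. For $s=1$, the report's condition on $k$ has the exponent $n-1$ where $2(n-1)$ is needed, so that it reads $v_k\le A\tilde\delta^{\,m/2}$.

That condition is insufficient. Take $n=3$, and let $E_0$ be centered at $0$ with semiaxes $\sigma,\sigma/9,\sigma/9$ along the coordinate axes. Let $f$ be the distance to the chord of $E_0$ on the line $x_1=4\sigma/5$, $x_3=0$, and let $\gamma(d)=d$. Then $(v_0/A)^{1/2}=5\sigma/9$, which is less than $f_0=4\sigma/5$. Yet $\tilde\delta$ is proportional to $\sigma$, so the printed condition holds at $k=0$ for small $\sigma$.

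**Theorem 3.4:**

*Let $f$ be $\gamma$-Lipschitz, and suppose that $\varepsilon_0=\inf\{f(x)-f^*:x\notin E_0\}$ is positive. If $\delta\ge0$ satisfies $\gamma(\delta)\le\varepsilon_0$ and $V[S^*+\delta B]\ge v_k$, then $f_k\le f^*+\gamma(\delta)$.*

**Proof:**

If $x\in S^*$ or $d(x)<\delta$, then $f(x)-f^*<\varepsilon_0$, so $x\in E_0$. Taking closures gives $S^*+\delta B\subset E_0$, and (3.1) applies. Q.E.D.

To obtain the form in [4, Theorem 3.7], use Steiner's formula [11]: for a nonempty compact convex set $S$,

$$V[S+\delta B]=\sum_{i=0}^n\binom ni W_i[S]\,\delta^i,\qquad W_i[S]\ge0.$$

For each $i\ge1$ with $W_i[S^*]>0$, Theorem 3.4 thus applies to $\delta=\big(v_k/(\binom niW_i[S^*])\big)^{1/i}$, provided that $\gamma(\delta)\le\varepsilon_0$. The report misprints this exponent as $1/(n-i)$, although its own special case $i=n-s$ uses $1/i$. Steiner's formula serves only to express the bound in Goffin's notation.

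## 4. Volumes of ellipsoids and tubes

The first lemma is classical; compare [1, Lemma 2.3].

**Lemma 4.1:**

*Half of an ellipsoid $E$ is contained in an ellipsoid of volume $c_nV[E]$, and $c_n<1$.*

**Proof:**

The case $n=1$ is clear. For $n\ge2$, we may take the half to be $B_+$. On $B_+$ we have $\|x\|^2\le1$ and $x_1^2\le x_1$, so

$$\left(\frac{(n+1)x_1-1}n\right)^2+\frac{n^2-1}{n^2}\sum_{i\ge2}x_i^2=1+\frac{n^2-1}{n^2}\big(\|x\|^2-1\big)+\frac{2(n+1)}{n^2}\big(x_1^2-x_1\big)\le1.$$

This inequality defines an ellipsoid with one semiaxis $n/(n+1)$ and $n-1$ semiaxes $n/\sqrt{n^2-1}$. Their product is $c_n$. Finally, $1+t\le e^t$ gives $c_n\le e^{-1/(2(n+1))}<1$. Q.E.D.

The second lemma is needed only for Theorem 3.3. The estimate and the choice of the set $K'$ are Goffin's [4, Theorem 4.10]. In the proof below, a cylinder replaces his use of mixed volumes, and an elementary inequality replaces his maximization over sections.

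**Lemma 4.2:**

*Let $K\subset E_0$ be a compact convex set of dimension $s$, where $1\le s\le n-1$. For $0<\delta\le r$,*

$$V[E_0\cap(K+\delta B)]\ge\omega_{n-s}\,\delta^{n-s}\big(V_s[K]-L(\delta)\big),$$

*where $L(\delta)=s\,\omega_s(D/2)^s\,\delta/r$ if $s\ge2$, and $L(\delta)=D\sqrt{2\delta/r}$ if $s=1$.*

**Proof:**

Center $E_0$ at the origin. Put $\eta=\delta/r$ and $K'=K\cap(1-\eta)E_0$, and let $M$ be the affine hull of $K$. Since $\delta B\subset\eta E_0$, the set $E_0\cap(K+\delta B)$ contains $K'+\delta B$. The latter contains a right cylinder over $K'$ of volume $\omega_{n-s}\delta^{n-s}V_s[K']$. It remains to show that $V_s[K\setminus K']\le L(\delta)$.

Let $t\le1$ be the distance from $0$ to $M$ in the Euclidean norm whose unit ball is $E_0$. By Pythagoras' theorem, for $u\ge0$,

$$V_s[M\cap uE_0]=w\,\max(u^2-t^2,0)^{s/2},$$

where $w\le\omega_s(D/2)^s$ is the $s$-volume of the central section of $E_0$ parallel to $M$. Hence

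$$V_s[K\setminus K']\le w\,(a^{s/2}-b^{s/2}),\qquad a=1-t^2,\quad b=\max\big((1-\eta)^2-t^2,\,0\big).$$

Here $0\le b\le a\le1$ and $a-b\le2\eta$. For $s\ge2$, the mean value theorem gives $a^{s/2}-b^{s/2}\le s\eta$. For $s=1$, we have $\sqrt a-\sqrt b\le\sqrt{2\eta}$ and $w\le D$. Q.E.D.

## REFERENCES

1. Bubeck, S., "Convex Optimization: Algorithms and Complexity," *Foundations and Trends in Machine Learning* 8 (2015) 231–358.

2. Chirikjian, G.S. and Shiffman, B., "Closed-Form Parametric Equation for the Minkowski Sum of $m$ Ellipsoids in $R^N$ and Associated Volume Bounds," arXiv:2012.15163.

3. Gardner, R.J., "The Brunn–Minkowski Inequality," *Bulletin of the American Mathematical Society* 39 (2002) 355–405.

4. Goffin, J.-L., "Convergence Rates of the Ellipsoid Method on General Convex Functions," Technical Report SOL 81-3, Stanford University (1981). Journal version: *Mathematics of Operations Research* 8 (1983) 135–150.

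5. Hadwiger, H. and Ohmann, D., "Brunn–Minkowskischer Satz und Isoperimetrie," *Mathematische Zeitschrift* 66 (1956) 1–8.

6. Knothe, H., "Contributions to the Theory of Convex Bodies," *Michigan Mathematical Journal* 4 (1957) 39–52.

7. Kolmanovsky, I. and Gilbert, E.G., "Theory and Computation of Disturbance Invariant Sets for Discrete-Time Linear Systems," *Mathematical Problems in Engineering* 4 (1998) 317–367.

8. Kurzhanski, A. and Vályi, I., *Ellipsoidal Calculus for Estimation and Control*, Birkhäuser, Boston, 1997.

9. Lee, Y.T., Sidford, A. and Wong, S.C., "A Faster Cutting Plane Method and its Implications for Combinatorial and Convex Optimization," arXiv:1508.04874.

10. Nemirovski, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

11. Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

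12. Shor, N.Z., "Cut-off Method with Space Extension in Convex Programming Problems," *Cybernetics* 13 (1977) 94–96.

13. Yudin, D.B. and Nemirovskii, A.S., "Informational Complexity and Effective Methods for the Solution of Convex Extremal Problems," *Matekon* 13, No. 3 (1977) 25–45.
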